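\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\e}{\mathrm{e}}

\title{A Counting Proof of Predictive Minimaxity\\ for Sparse Poisson Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof of the theorem of Yano, Kaneko and
Komaki on minimax Kullback--Leibler prediction in sparse Poisson sequence models.
The lower and the upper bound both come from counting the coordinates that are
zero in the current observation and positive in the future one. The resulting
bounds hold for every dimension and every sparsity level, and differ by a constant
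per nonzero coordinate. A few more lines prove the companion theorem on adaptation
to unknown sparsity.
\end{abstract}

\noindent\textit{Keywords:} Adaptation; Kullback--Leibler divergence; Minimax risk;
Poisson model; Spike-and-slab prior.

\section{Introduction}

A predictive density turns current data into a probability distribution for data
yet to be observed. For sparse counts, its main difficulty lies in the observed
zeros. Most of them come from coordinates with mean zero, but a few hide a
positive mean, and the data do not say which. Yano, Kaneko and Komaki \cite{YKK}
found the sharp asymptotic minimax risk of this problem and showed that
spike-and-slab priors attain it. Their proof converts prediction into a continuum
of estimation problems and then estimates the risks of posterior means.

Our purpose is to prove their result directly, from pointwise inequalities for the
predictive likelihood ratio.

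\subsection{Problem setting and contributions}

We use the model of \cite{YKK}. The current observation $X=(X_1,\dots,X_n)$ and the
future observation $Y=(Y_1,\dots,Y_n)$ consist of independent variables
\[
X_i\sim\mathrm{Po}(r\theta_i),\qquad Y_i\sim\mathrm{Po}(\theta_i),
\]
where $r>0$ is known. The unknown mean $\theta$ belongs to
$\Theta[s]:=\{\theta\in[0,\infty)^n:\|\theta\|_0\le s\}$, where $\|\theta\|_0$ counts
the nonzero coordinates. Write $q(y\mid\theta)$ for the probability mass function
of $Y$. The risk of a predictive density $\hat q(y;x)$ and the minimax risk are
\[
R(\theta,\hat q):=\E_\theta\log\frac{q(Y\mid\theta)}{\hat q(Y;X)},
\qquad
\cR(\Theta[s]):=\inf_{\hat q}\sup_{\theta\in\Theta[s]}R(\theta,\hat q).
\]
We make two contributions:
\begin{itemize}
\item[(i)] Theorem \ref{thm:main} gives the main theorem of \cite{YKK}, for the same
priors and all values of their parameters, with an explicit finite-sample
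remainder;
\item[(ii)] Theorem \ref{thm:adaptive} does the same for the adaptation theorem of
\cite{YKK}, and closes a gap in its original proof.
\end{itemize}
The proofs are self-contained. Their tools are the Bayes formula and the
inequality $\log u\le u-1$.

\subsection{Literature review}

Sharp minimax prediction under sparsity began with the Gaussian results of
Mukherjee and Johnstone \cite{MJ}; see \cite{ZR} for recent developments. The
Poisson theorems, the priors attaining them, and the least favorable signal size
used below are all due to \cite{YKK}, whose proof is the only earlier one we know.
Both \cite{MJ} and \cite{YKK} write the predictive risk as an integral of
estimation risks; for such formulae see also \cite{BGX,Komaki15}.

Several ideas in our proof are classical. Bayes predictive densities minimize the
average risk \cite{Aitchison}, and the minimum is the conditional mutual
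information of $\theta$ and $Y$ given $X$; see \cite{Komaki11}. We evaluate this
quantity for a uniformly random support, a standard prior in sparse lower bounds.
Treating null and nonnull coordinates separately in the upper bound follows
\cite{MJ,YKK}. The sufficiency of $X+Y$ and the formula for
$\E[1/(X_i+1)]$, on which Lemma \ref{lem:slab} rests, are used in \cite{YKK} too.
For the Jeffreys prior, Li \cite{Li} proves a sharper form of that lemma by an
integral formula and computer-assisted estimates.

Comparing unseen categories with those seen exactly once, as we do in Lemma
\ref{lem:ratio}, is the idea of Good and Turing \cite{Good}. The leave-one-out step
there is of a kind familiar from adaptive false discovery rate control \cite{BKY}.
In the related multinomial problem, Mourtada \cite{Mourtada} attributes the
logarithmic factor in the sparse rate to the unobserved part of the support, and
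adapts to sparsity by data-dependent smoothing.

\subsection{Organization and notation}

Section \ref{sec:results} states and discusses the results. Section
\ref{sec:proofs} proves the two theorems, using one auxiliary lemma for each, and
Section \ref{sec:lemmas} proves these lemmas. Section \ref{sec:conclusion}
concludes. Appendix \ref{app:slab} treats more general slabs and is not needed for
the theorems.

We write $f_\lambda(k):=\e^{-\lambda}\lambda^k/k!$, with $f_0(0)=1$. The Bayes
predictive density of a prior $\Pi$ is
$q_\Pi(y\mid x):=\int q(y\mid\theta)\,\Pi(d\theta\mid x)$. Empty products equal $1$,
and $a_n\sim b_n$ means $a_n/b_n\to1$. Numbered results of \cite{YKK} refer to its
arXiv version.

\section{Predictive risk in sparse Poisson models}
\label{sec:results}

\subsection{Main results}

For $h,\kappa>0$, the improper spike-and-slab prior of \cite{YKK} is
\[
\Pi[h,\kappa](d\theta):=\prod_{i=1}^n
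\bigl\{\delta_0(d\theta_i)+h\,\theta_i^{\kappa-1}1_{\theta_i>0}\,d\theta_i\bigr\}.
\]
The following constants depend only on $r$ and $\kappa$:
\[
\C:=\Bigl(\frac r{r+1}\Bigr)^r\frac1{r+1},\qquad
a:=\frac{\Gamma(\kappa)}{r^\kappa},\qquad
K:=\frac{\kappa+\kappa^{-1}}r+a+\C\log(1+a^{-1}).
\]
The first theorem locates the minimax risk and gives a predictive density that
attains it asymptotically. Its last assertion is Theorem 2.1 of \cite{YKK}.

\begin{theorem}\label{thm:main}
Let $r,\kappa>0$. For all integers $1\le s\le n$, with $\eta:=s/n$,
\[
\C s\log\eta^{-1}\le\cR(\Theta[s])
\le\sup_{\theta\in\Theta[s]}R(\theta,q_{\Pi[\eta,\kappa]})
\le\C s\log\eta^{-1}+Ks.
\]
In particular, if $s=s_n$ and $\eta_n=s_n/n\to0$, then
\[
\sup_{\theta\in\Theta[s_n]}R(\theta,q_{\Pi[\eta_n,\kappa]})
\sim\cR(\Theta[s_n])\sim\C s_n\log\eta_n^{-1}.
\]
\end{theorem}

The second theorem replaces $s$ by the estimate
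$\hat s:=\max\{1,\#\{i:X_i\ge1\}\}$ and $\eta$ by $\hat\eta:=\hat s/n$. Its last
assertion is Theorem 2.2 of \cite{YKK}.

\begin{theorem}\label{thm:adaptive}
Let $r,\kappa>0$. For all integers $1\le s\le n$, with $\eta:=s/n$,
\[
\sup_{\theta\in\Theta[s]}R(\theta,q_{\Pi[\hat\eta,\kappa]})
\le\C s\log\eta^{-1}+(K+r^{-1})s.
\]
In particular, if $s=s_n$ and $s_n/n\to0$, then
$\sup_{\theta\in\Theta[s_n]}R(\theta,q_{\Pi[\hat\eta,\kappa]})\sim\cR(\Theta[s_n])$.
\end{theorem}

Both proofs have one idea. Call coordinate $i$ \emph{new} if $X_i=0<Y_i$. A
nonzero coordinate is new with probability at most $\C$, and each new coordinate
costs about $\log\eta^{-1}$ in logarithmic loss. Everything else costs $O(s)$ on
average.

\subsection{Discussions}

\subsubsection{Comparison with the original proofs}

\textit{Minimaxity}: Both bounds in \cite{YKK} pass through the integral formula
(Lemma 5.1 there), which is obtained by differentiating in the exposure time and
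applying Hudson's identity. The lower bound then computes the Bayes estimator of a
block prior. The upper bound divides the counts into three ranges and, in the last
range, treats small and large means separately with a Poisson tail inequality.
Here the lower bound is a ratio of two binomial coefficients, and the upper bound
follows from the pointwise inequality \eqref{eq:pointwise} and the factorization
\eqref{eq:factor}. No integral formula, estimator or tail bound is needed.

\textit{Adaptation}: The proof in \cite{YKK} distinguishes two growth regimes for
$s$, and uses moment and concentration bounds for $\hat s$. One of these, Lemma
5.4(c), asserts that $\E_\theta\log(s/\hat s)=O(\sqrt{\log s})$ as $s\to\infty$
whenever $\max_i\theta_i\ge1/\sqrt{\log s}$. This fails at $\theta=(1,0,\dots,0)$,
where $\hat s=1$. Our proof does not need $\hat s$ to be close to $s$.
Underestimation is paid for only at new coordinates, and these are few when few
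coordinates have been seen.

\subsubsection{Non-integer sparsity levels}

The statement in \cite{YKK} is written for $s_n\in(0,n)$, while its proof treats
$s_n$ as an integer. Nothing is lost by our doing so as well. For $s<1$, the
space $\Theta[s]$ is $\{0\}$ and the minimax risk is zero. For real $s\ge1$ and
$k:=\lfloor s\rfloor$, we have $\Theta[s]=\Theta[k]$ and $k\le s<2k$. Step 2 below,
applied on $\Theta[k]$ with $h=s/n$, bounds the risk by $\C k\log(n/k)+2Kk$. Hence
both predictive densities remain asymptotically minimax for real $s_n\ge1$ with
$s_n/n\to0$, and
$\cR(\Theta[s_n])\sim\C\lfloor s_n\rfloor\log(n/s_n)$. The floor can be dropped
exactly when $\lfloor s_n\rfloor\sim s_n$, for instance when $s_n\to\infty$.

\subsubsection{Other slab priors}

The upper bound of \cite{YKK} also covers slabs such as the half-Cauchy
(Proposition 2.4 there). The next proposition, proved in Appendix \ref{app:slab},
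shows that the shorter argument covers them too.

\begin{proposition}\label{prop:slab}
Let $\gamma$ be positive and differentiable on $(0,\infty)$, with
$\Lambda:=\sup_{\lambda>0}|\lambda\gamma'(\lambda)/\gamma(\lambda)|<\infty$ and
$\int_0^\infty\e^{-\lambda}\gamma(\lambda)\,d\lambda<\infty$. Let $s\ge1$ be an integer
with $\eta=s/n\le1/2$, and let
$\Pi=\prod_i\{(1-\eta)\delta_0(d\theta_i)+\eta\gamma(\theta_i)\,d\theta_i\}$. Then
\[
\sup_{\theta\in\Theta[s]}R(\theta,q_\Pi)\le\C s\log\eta^{-1}+K's,
\]
where $K'$ depends only on $r$ and $\gamma$.
\end{proposition}

\section{Proofs of main theorems}
\label{sec:proofs}

\subsection{Supporting lemmas}

Count the coordinates already seen and the new ones:
\[
N:=\#\{i:X_i\ge1\},\qquad M:=\#\{i:X_i=0<Y_i\}.
\]
Coordinate $i$ is new with probability $u^r(1-u)$, where $u=\e^{-\theta_i}$. This is
zero at $\theta_i=0$ and takes its maximum $\C$ at $u=r/(r+1)$, that is, at
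$\theta_i=\nu:=\log(1+1/r)$. Therefore
\begin{equation}\label{eq:count}
\E_\theta M\le\C\|\theta\|_0,\quad\text{with equality if }\theta\in\{0,\nu\}^n.
\end{equation}

In one dimension, the slab $\lambda^{\kappa-1}d\lambda$ alone has the negative
binomial predictive density
\[
g(y\mid x):=
\frac{\int_0^\infty f_\lambda(y)f_{r\lambda}(x)\lambda^{\kappa-1}d\lambda}
     {\int_0^\infty f_{r\lambda}(x)\lambda^{\kappa-1}d\lambda}
=\frac{\Gamma(x+y+\kappa)}{\Gamma(x+\kappa)\,y!}\,
 \frac{r^{x+\kappa}}{(r+1)^{x+y+\kappa}}.
\]
The first lemma says that its risk is bounded. The second is used only for
adaptation.

\begin{lemma}\label{lem:slab}
If $\theta_i>0$, then
$\displaystyle\E_\theta\log\frac{f_{\theta_i}(Y_i)}{g(Y_i\mid X_i)}
\le\frac{\kappa+\kappa^{-1}}r$.
\end{lemma}

\begin{lemma}\label{lem:ratio}
For every $\theta\in[0,\infty)^n$, we have
$\displaystyle\E_\theta\frac M{N+1}\le\frac1r$.
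\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection*{Step 1: Lower bound}

Draw $\theta$ from the uniform distribution $\Pi$ on the vectors in $\{0,\nu\}^n$
with exactly $s$ nonzero coordinates. The likelihood takes a common value on all
such vectors whose support contains the coordinates with positive counts, and
vanishes on the others. So the posterior is uniform on $\binom{n-N}{s-N}$ vectors
given $X$, and on $\binom{n-N-M}{s-N-M}$ vectors given $(X,Y)$. By the Bayes formula,
almost surely,
\[
\frac{q(Y\mid\theta)}{q_\Pi(Y\mid X)}
=\frac{\Pi(\theta\mid X,Y)}{\Pi(\theta\mid X)}
=\frac{\binom{n-N}{s-N}}{\binom{n-N-M}{s-N-M}}
=\prod_{j=N}^{N+M-1}\frac{n-j}{s-j}
\ge\Bigl(\frac ns\Bigr)^M.
\]
The average risk of any $\hat q$ exceeds that of $q_\Pi$ by the expected
Kullback--Leibler divergence from $q_\Pi(\cdot\mid X)$ to $\hat q(\cdot\,;X)$, which is
nonnegative. With \eqref{eq:count}, this gives
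\[
\cR(\Theta[s])\ge\int R(\theta,q_\Pi)\,\Pi(d\theta)
\ge\log\frac ns\int\E_\theta M\,\Pi(d\theta)=\C s\log\eta^{-1}.
\]

\subsubsection*{Step 2: Upper bound}

Let $0<h\le1$. Under $\Pi[h,\kappa]$, a positive count rules out the spike, and a
zero count gives the spike and the slab posterior odds $1:ah$. Thus
$q_{\Pi[h,\kappa]}(Y\mid X)=\prod_iq_h(Y_i\mid X_i)$, where
\begin{equation}\label{eq:mixture}
q_h(y\mid0)=\frac{1_{y=0}+ah\,g(y\mid0)}{1+ah},\qquad
q_h(y\mid x)=g(y\mid x)\quad(x\ge1).
\end{equation}
If $\theta_i=0$, then $X_i=Y_i=0$, and we use
$q_h(0\mid0)\ge1/(1+ah)\ge\e^{-ah}$. If $\theta_i>0$, we compare $q_h$ with $g$.
At a new coordinate, $g/q_h=1+1/(ah)\le(1+a^{-1})/h$. At any other,
$g/q_h\le1$, because $g(0\mid0)\le1$. Summing over the coordinates, we have almost
surely, for all $h\in(0,1]$ at once,
\begin{equation}\label{eq:pointwise}
\log\frac{q(Y\mid\theta)}{q_{\Pi[h,\kappa]}(Y\mid X)}
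\le\sum_{i:\theta_i>0}\log\frac{f_{\theta_i}(Y_i)}{g(Y_i\mid X_i)}
+anh+M\log\frac{1+a^{-1}}h.
\end{equation}
Put $h=\eta$ and take expectations. For $\theta\in\Theta[s]$, Lemma \ref{lem:slab} and
\eqref{eq:count} bound the mean of the right-hand side by
\[
s\,\frac{\kappa+\kappa^{-1}}r+as+\C s\log\frac{1+a^{-1}}\eta
=\C s\log\eta^{-1}+Ks.
\]
The asymptotic assertion follows because $Ks=o(s\log\eta^{-1})$ as $\eta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:adaptive}}

Let $\theta\in\Theta[s]$, so that $\hat s=\max\{1,N\}\le s$ almost surely. Since
\eqref{eq:pointwise} is pointwise, we may put $h=\hat\eta$ in it. Compared with
$h=\eta$, the term $anh$ does not increase, and the last term increases by
\[
M\log\frac s{\hat s}\le\frac{sM}{2\hat s}\le\frac{sM}{N+1},
\]
where we used $\log u\le u/2$. By Lemma \ref{lem:ratio}, this adds at most $s/r$ to
the bound of Step 2. The lower bound of Step 1 then gives the asymptotic
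assertion. \qed

\section{Proofs of auxiliary lemmas}
\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:slab}]
Write $\lambda=\theta_i$. The formulae for $f$ and $g$ give
\begin{equation}\label{eq:factor}
\frac{f_\lambda(y)}{g(y\mid x)}
=\frac{f_{(r+1)\lambda}(x+y)}{f_{r\lambda}(x)}\,
\Bigl(1+\frac1r\Bigr)^\kappa\,\prod_{z=x}^{x+y-1}\frac{z+1}{z+\kappa}.
\end{equation}
Each factor $(z+1)/(z+\kappa)$ is at most $1+1/\{\kappa(x+1)\}$. This is clear for
$\kappa\ge1$, and follows from $z+\kappa\ge\kappa(x+1)$ for $\kappa<1$. Applying
$\log u\le u-1$ to every factor, we get
\[
\log\frac{f_\lambda(y)}{g(y\mid x)}
\le\frac{f_{(r+1)\lambda}(x+y)}{f_{r\lambda}(x)}-1+\frac\kappa r+\frac y{\kappa(x+1)}.
\]
The lemma now follows from
\begin{align}
\E_\theta\frac{f_{(r+1)\lambda}(X_i+Y_i)}{f_{r\lambda}(X_i)}
&=\sum_{y\ge0}f_\lambda(y)\sum_{x\ge0}f_{(r+1)\lambda}(x+y)\le1,\label{eq:sum1}\\
\E_\theta\frac{Y_i}{X_i+1}
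&=\sum_{x\ge0}\frac{\lambda f_{r\lambda}(x)}{x+1}
=\frac1r\sum_{x\ge0}f_{r\lambda}(x+1)\le\frac1r.\label{eq:sum2}
\end{align}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ratio}]
The count $N_i:=\#\{j\ne i:X_j\ge1\}$ is independent of $(X_i,Y_i)$ and equals $N$
when $X_i=0$. Also,
$\Pr_\theta(X_i=0<Y_i)\le\theta_i\e^{-r\theta_i}=\Pr_\theta(X_i=1)/r$. Hence
\[
\E_\theta\frac M{N+1}
=\sum_{i=1}^n\Pr_\theta(X_i=0<Y_i)\,\E_\theta\frac1{N_i+1}
\le\frac1r\,\E_\theta\sum_{i=1}^n\frac{1_{X_i=1}}{N_i+1}\le\frac1r,
\]
because the last sum has at most $N$ nonzero terms, each equal to $1/N$.
\end{proof}

\section{Discussion and conclusions}
\label{sec:conclusion}

We have derived both main theorems of \cite{YKK} from the count of new
coordinates. The proof explains the form of the minimax risk: $\C s$ is the largest
possible expected number of new coordinates, and $\log(n/s)$ is the cost of locating
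each one. It also shows that $\C s\log(n/s)$ is a lower bound for all integers
$1\le s\le n$, and that not knowing $s$ costs only $O(s)$.

We have not tried to optimize $K$, and our bounds do not determine the term of
order $s$. The results of \cite{YKK} on estimation, quasi-sparsity and missing
observations are not treated here.

\begin{thebibliography}{99}

\bibitem{Aitchison}
J.~Aitchison. Goodness of prediction fit. \emph{Biometrika}, 62:547--554, 1975.

\bibitem{BKY}
Y.~Benjamini, A.~M.~Krieger and D.~Yekutieli. Adaptive linear step-up procedures
that control the false discovery rate. \emph{Biometrika}, 93:491--507, 2006.

\bibitem{BGX}
L.~D.~Brown, E.~I.~George and X.~Xu. Admissible predictive density estimation.
\emph{Ann. Statist.}, 36:1156--1170, 2008.

\bibitem{Good}
I.~J.~Good. The population frequencies of species and the estimation of population
parameters. \emph{Biometrika}, 40:237--264, 1953.

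\bibitem{Komaki11}
F.~Komaki. Bayesian predictive densities based on latent information priors.
\emph{J. Statist. Plann. Inference}, 141, 2011. arXiv:1009.5072.

\bibitem{Komaki15}
F.~Komaki. Simultaneous prediction for independent Poisson processes with different
durations. \emph{J. Multivariate Anal.}, 141, 2015. arXiv:1401.8080.

\bibitem{Li}
X.~Li. Nearly minimax empirical Bayesian prediction of independent Poisson
observables. arXiv:2310.02004, 2023.

\bibitem{Mourtada}
J.~Mourtada. Estimation of discrete distributions in relative entropy, and the
deviations of the missing mass. arXiv:2504.21787, 2025.

\bibitem{MJ}
G.~Mukherjee and I.~M.~Johnstone. Exact minimax estimation of the predictive density
in sparse Gaussian models. \emph{Ann. Statist.}, 43:937--961, 2015.

\bibitem{YKK}
K.~Yano, R.~Kaneko and F.~Komaki. Minimax predictive density for sparse count data.
\emph{Bernoulli}, 27, 2021. arXiv:1812.06037.

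\bibitem{ZR}
P.~S.~Zhai and V.~Ro\v{c}kov\'a. Horseshoe predictive inference. arXiv:2604.16661,
2026.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:slab}}
\label{app:slab}

The definition of $\Lambda$ gives
$\gamma(b\lambda)\le\max\{b,b^{-1}\}^\Lambda\gamma(\lambda)$ for all $b,\lambda>0$.
Together with the integrability of $\gamma$ near zero, this makes
$m_t(z):=\int_0^\infty f_{t\lambda}(z)\gamma(\lambda)\,d\lambda$ finite and positive
for $t>0$ and $z=0,1,\dots$. Let $g$ now denote the one-dimensional Bayes
predictive density of $\gamma$. Then \eqref{eq:mixture}, and so \eqref{eq:pointwise},
holds for $q_\Pi$ with $a=m_r(0)$ and $h=\eta/(1-\eta)\in[\eta,2\eta]$. It remains only
to bound the risk of $g$.

The ratio $f_{r\lambda}(x)f_\lambda(y)/f_{(r+1)\lambda}(x+y)$ does not depend on
$\lambda$, so \eqref{eq:factor} becomes
\[
\frac{f_\lambda(y)}{g(y\mid x)}
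=\frac{f_{(r+1)\lambda}(x+y)}{f_{r\lambda}(x)}\,
\frac{m_r(x)}{m_{r+1}(x)}\,\prod_{z=x}^{x+y-1}\frac{m_{r+1}(z)}{m_{r+1}(z+1)}.
\]
Rescaling the variable of integration gives
$m_r(x)/m_{r+1}(x)\le(1+1/r)^{\Lambda+1}$. For $z+1>\Lambda$, the function
$\lambda f_{t\lambda}(z)\gamma(\lambda)$ vanishes at $0$ and at $\infty$, and
integrating its derivative yields
\[
(z+1)m_t(z+1)
=\int_0^\infty\Bigl\{z+1+\frac{\lambda\gamma'(\lambda)}{\gamma(\lambda)}\Bigr\}
f_{t\lambda}(z)\gamma(\lambda)\,d\lambda
\ge(z+1-\Lambda)m_t(z).
\]
Thus $m_{r+1}(z)/m_{r+1}(z+1)\le1+c/(z+1)$ with $c=2\Lambda$ when $z+1>2\Lambda$.
Enlarging $c=c(r,\gamma)$ covers the finitely many other $z$. Applying
$\log u\le u-1$ and \eqref{eq:sum1}--\eqref{eq:sum2} as before, we bound the risk of
$g$ by $(\Lambda+1+c)/r$ for every $\lambda>0$. \qed

\end{document}
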